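\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\!\left\{#1\right\}}
\newcommand{\psucc}{p_{\mathrm{succ}}}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}~}

\title{Gaussian Ball-ReRo -\\ How to Bound Data Reconstruction with One Extra Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding Gaussian noise to a trained model limits how often an adversary can recover a training record. The main certificate in the Ball-DP framework of Margaryan and Gupta quantifies this: if blind guessing succeeds with probability $\kappa$, and the hidden record moves the model by at most $a$ noise standard deviations, then no attack succeeds with probability above $\Phi(\Phi^{-1}(\kappa)+a)$. The known proof solves a testing problem for each candidate record, shows that the resulting power curve is concave, and averages by Jensen's inequality.

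We give a shorter proof of the full statement. Following an idea of Shannon, we append one coordinate so that all records move the model by the same distance. The likelihood ratio then depends on a single standard normal variable, whatever the prior, and one pointwise inequality finishes the argument. No power curve, concavity, or Jensen step is needed. The same inequality gives the noise calibration for Ball-DP.
\end{abstract}

\section{Introduction}

A released model carries information about the records used to train it. For many convex learners, an adversary who knows every record but one can solve for the missing record \citep{balle2022}. Differential privacy (DP) counters this attack with noise large enough to conceal any replacement of a record. \citet{mg2026} observe that less noise suffices when the plausible records lie close together, and introduce Ball-DP, which conceals replacements within a chosen radius.

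To interpret such a guarantee, one needs a bound on the success rate of reconstruction. Their main result of this kind, and the certificate that their experiments audit, is the Direct Gaussian Ball-ReRo theorem \citep[Theorem~4.9]{mg2026}. It holds for every prior on the ball, every reconstruction loss, and every set of allowed guesses. The obstacle in proving it is that different candidate records displace the model by different amounts. Each candidate therefore poses its own testing problem, and the nonlinear answers to these problems must be averaged over the prior.

\paragraph{One extra coordinate.}
We remove this obstacle before making any estimate. We enlarge the release by one coordinate, chosen so that every displacement has the same length $a$. The attack ignores that coordinate, so its success rate is unchanged. However, the likelihood ratio against pure noise is now $e^{aT-a^2/2}$ for a standard normal variable $T$, and its law no longer depends on the prior.

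\paragraph{Contributions.}
The statements below are known; what we contribute is a shorter route to them.
\begin{enumerate}
\item We prove the Direct Gaussian Ball-ReRo theorem in full, including its dataset-dependent form and its endpoint cases. The proof uses completion of the square and one pointwise inequality, and relies on no cited result.
\item We obtain the Gaussian calibration for Ball-DP by evaluating the same inequality at another threshold. \citet{mg2026} deduce it from a separate theorem of \citet{balle2018}.
\end{enumerate}

\paragraph{Comparisons with earlier proofs.}
The proof in \citet[Appendices~B.4--B.5]{mg2026} has four stages. It finds the power curve $q\mapsto\Phi(\Phi^{-1}(q)+b)$ for a Gaussian shift of length $b$, by a rotation and the Neyman--Pearson lemma. It replaces each candidate's shift length by the largest one. It differentiates the curve twice to establish concavity. Lastly, it applies Jensen's inequality over the prior. The shortest alternative we know is the $f$-DP argument of \citet{kulynych2025}, which keeps the Jensen step and takes the Gaussian curve and its shape from \citet{dong2022}. Of these stages we retain only the sign comparison that underlies the Neyman--Pearson lemma, written out in~\eqref{eq:key}. The extra coordinate makes the rest unnecessary. That device comes from Gaussian channel coding \citep[Section~XIII]{shannon1959}.

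\paragraph{Paper organization.}
Section~\ref{sec:prelim} sets up the notation. Section~\ref{sec:rero} states the certificate and gives its complete proof. Section~\ref{sec:calibration} turns to calibration for convex learning, with proofs in Appendix~\ref{app:proofs}. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:summary} concludes.

\section{Preliminaries: Ball-DP, Reconstruction, and Gaussian Shifts}
\label{sec:prelim}

We recall the setting of \citet{mg2026} and then record the identity used in the proof. All maps are measurable, and priors give full mass to their supports. We write $\Phi$ for the standard normal distribution function.

\paragraph{Ball-DP.}
Records lie in a space $\mathcal Z$ with a metric $d$, which may take the value $\infty$. For $D,D'\in\mathcal Z^n$, write $D\sim_r D'$ if the datasets agree outside one position and their records at that position are within distance $r$. A mechanism $M$ satisfies $(r,\varepsilon,\delta)$-Ball-DP if
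\[
\Pr[M(D)\in S]\le e^\varepsilon\Pr[M(D')\in S]+\delta
\]
for all $D\sim_r D'$ and all measurable $S$.

\paragraph{Gaussian output perturbation.}
Given $f:\mathcal Z^n\to\R^p$ and $\sigma>0$, the release and its sensitivity are
\begin{equation}
\label{eq:release}
M(D)=f(D)+\sigma G,\quad G\sim\mathcal N(0,I_p),
\qquad
\Delta_2(r):=\sup_{D\sim_r D'}\|f(D)-f(D')\|_2 .
\end{equation}

\paragraph{Reconstruction threat model.}
The adversary knows $D^-\in\mathcal Z^{n-1}$. Let $D_z$ be the dataset obtained by appending $z$ to $D^-$. The hidden record $Z$ is independent of $G$ and has a prior $\pi$ supported on the ball $\{z:d(z,u)\le r\}$ around an anchor $u\in\mathcal Z$. A reconstructor $R$ sees $M(D_Z)$ and $D^-$, and returns a guess in a feasible set $\mathcal A\subseteq\mathcal Z$. For a loss $\rho:\mathcal Z\times\mathcal Z\to[0,\infty)$ and a tolerance $\eta\ge0$, its success rate and the oblivious baseline are
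\[
\psucc:=\Pr\bigl[\rho\bigl(Z,R(M(D_Z),D^-)\bigr)\le\eta\bigr],
\qquad
\kappa:=\sup_{\widehat z\in\mathcal A}\Pr[\rho(Z,\widehat z)\le\eta].
\]
A Ball-ReRo (reconstruction robustness) certificate is an upper bound on $\psucc$ valid for all $R$.

\paragraph{Gaussian shifts.}
If $X\sim\mathcal N(0,I_k)$, $w\in\R^k$, and $g:\R^k\to\R$ is bounded, then
\begin{equation}
\label{eq:shift}
\E\,g(X+w)=\E\bigl[g(X)\,e^{\langle w,X\rangle-\|w\|_2^2/2}\bigr],
\end{equation}
because $e^{-\|x-w\|_2^2/2}=e^{-\|x\|_2^2/2}\,e^{\langle w,x\rangle-\|w\|_2^2/2}$.

\section{Gaussian Ball-ReRo Certificates}
\label{sec:rero}

We now prove the certificate for arbitrary $D^-$, $u$, $\pi$, $\rho$, $\eta$, and $\mathcal A$ as in Section~\ref{sec:prelim}.

\begin{theorem}[Direct Gaussian Ball-ReRo; Margaryan and Gupta, Theorem~4.9]
\label{thm:main}
Let $M$ be the release~\eqref{eq:release}, and let $\bar\Delta:=\sup_{z\in\operatorname{supp}(\pi)}\|f(D_z)-f(D_u)\|_2$. For every reconstructor with values in $\mathcal A$,
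\[
\psucc
\le\Phi\!\left(\Phi^{-1}(\kappa)+\frac{\bar\Delta}{\sigma}\right)
\le\Phi\!\left(\Phi^{-1}(\kappa)+\frac{\Delta_2(r)}{\sigma}\right).
\]
Both bounds are read as $0$ when $\kappa=0$ and as $1$ when $\kappa=1$.
\end{theorem}

\begin{proof}
The second inequality holds because $D_z\sim_r D_u$ for $z\in\operatorname{supp}(\pi)$. For the first, put
\[
a:=\frac{\bar\Delta}{\sigma},
\qquad
v:=\frac{f(D_Z)-f(D_u)}{\sigma},
\qquad
h(z,x):=\ind{\rho\bigl(z,R(f(D_u)+\sigma x,D^-)\bigr)\le\eta}.
\]
Then $\|v\|_2\le a$ and $\psucc=\E\,h(Z,G+v)$. Also $q:=\E\,h(Z,G)\le\kappa$, since fixing $G$ fixes the guess in $h(Z,G)$. Suppose first that $0<a<\infty$ and $0<\kappa<1$.

Take $G'\sim\mathcal N(0,1)$ independent of $(Z,G)$, and define
\[
w:=\Bigl(v,\sqrt{a^2-\|v\|_2^2}\Bigr)\in\R^{p+1},
\qquad
T:=\frac{\langle w,(G,G')\rangle}{a},
\qquad
L:=e^{aT-a^2/2}.
\]
Given $Z$, the vector $w/a$ is a fixed unit vector, so $T\sim\mathcal N(0,1)$. Applying~\eqref{eq:shift} conditionally on $Z$ to the function $(x,x')\mapsto h(Z,x)$ gives
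\begin{equation}
\label{eq:success}
\psucc=\E[h(Z,G)\,L].
\end{equation}
For $t\in\R$ let $c:=e^{-at-a^2/2}$, so that $L\ge c$ exactly when $T\ge-t$. As $0\le h\le1$,
\begin{equation}
\label{eq:key}
\psucc-cq
=\E\bigl[h(Z,G)(L-c)\bigr]
\le\E\bigl[\ind{T\ge-t}(L-c)\bigr]
=\Phi(t+a)-c\,\Phi(t).
\end{equation}
The last step is~\eqref{eq:shift} on the line: $\E[\ind{T\ge-t}L]=\Pr[T+a\ge-t]$. Choosing $t=\Phi^{-1}(\kappa)$ makes $q\le\Phi(t)$, and hence $\psucc\le\Phi(t+a)$, as required.

If $a=0$, then $\psucc=q\le\kappa$. If $\kappa=0$, then $h(Z,G)=0$ almost surely, so~\eqref{eq:shift} with shift $v$, conditionally on $Z$, gives $\psucc=0$. In all remaining cases the claimed bound is $1$.
\end{proof}

The extra coordinate appears only in the analysis; the mechanism never releases it. Without it, the likelihood ratio would be a mixture of lognormal variables, with weights depending on the prior. With it, the prior enters~\eqref{eq:key} only through $\psucc$ and $q$, and the inequality is linear in both. This is why no averaging argument remains.

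The bound used in the finite-prior audits is the case $\rho(z,z')=\ind{z\ne z'}$ and $\eta=0$, where a uniform prior on $m$ candidates has $\kappa=1/m$.

\begin{corollary}[Exact identification; Margaryan and Gupta, Corollary~4.10]
\label{cor:finite}
If $\pi$ is uniform on $m$ distinct records in the ball, then any rule that selects one of them finds $Z$ with probability at most $\Phi\bigl(\Phi^{-1}(1/m)+\Delta_2(r)/\sigma\bigr)$.
\end{corollary}

\section{Ball-DP Calibration for Convex Learning}
\label{sec:calibration}

Applying the certificate to a private learner requires a sensitivity bound and a noise level. We include both so that the passage from training to certificate is self-contained. For $\lambda>0$, let $\widehat\theta(D)$ be the minimizer over $\R^p$ of
\[
F_D(\theta):=\frac1n\sum_{i=1}^n\ell(\theta;z_i)+\frac\lambda2\|\theta\|_2^2 .
\]

\begin{theorem}[Sensitivity; Margaryan and Gupta, Theorem~3.5]
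\label{thm:sensitivity}
Let every $F_D$ be differentiable and $\lambda$-strongly convex. Suppose that $\|\nabla_\theta\ell(\theta;z)-\nabla_\theta\ell(\theta;z')\|_2\le L_z\,d(z,z')$ for all records $z,z'$ and all $\theta$ in a set containing the minimizers. Then $f=\widehat\theta$ has $\Delta_2(r)\le L_zr/(\lambda n)$.
\end{theorem}

Appendix~\ref{app:sensitivity} gives the usual stability argument, which we do not claim to simplify. For the noise level, fix $\varepsilon>0$ and $\delta\in(0,1)$. For $a,\Delta\in(0,\infty)$, put
\[
\psi(a):=\Phi\!\left(\frac a2-\frac\varepsilon a\right)-e^\varepsilon\Phi\!\left(-\frac a2-\frac\varepsilon a\right),
\qquad
\mathsf{AGM}(\varepsilon,\delta,\Delta):=\inf\{s>0:\psi(\Delta/s)\le\delta\},
\]
and set $\mathsf{AGM}(\varepsilon,\delta,0):=0$. This is the analytic Gaussian scale of \citet{balle2018}.

\begin{theorem}[Calibration; Margaryan and Gupta, Theorem~3.6]
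\label{thm:calibration}
If $\Delta_2(r)\le\Delta<\infty$ and $\sigma\ge\mathsf{AGM}(\varepsilon,\delta,\Delta)$, then the release~\eqref{eq:release} satisfies $(r,\varepsilon,\delta)$-Ball-DP.
\end{theorem}

Appendix~\ref{app:calibration} derives this from~\eqref{eq:key}. The two guarantees differ only in the threshold: the certificate takes $\Phi(t)=\kappa$, and the calibration takes $c=e^\varepsilon$.

\section{Related Work}
\label{sec:related}

\paragraph{Reconstruction robustness.}
\citet{balle2022} defined reconstruction robustness for informed adversaries. \citet{hayes2023} bounded it by the power of a binary test, and \citet{kaissis2023} stated the closed form for Gaussian noise using the trade-off functions of \citet{dong2022}. \citet{kulynych2025} treat several attack types and all $f$-DP mechanisms at once. Their result is more general than Theorem~\ref{thm:main}, which is the radius-restricted version due to \citet{mg2026}. Our argument saves steps by exploiting the Gaussian form of the noise.

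\paragraph{Gaussian channel coding.}
Exact identification under a uniform prior is a decoding problem, and the formula in Corollary~\ref{cor:finite} occurs as an energy bound in \citet{ppv2011}. Equalizing codeword lengths by an added coordinate is due to \citet[Section~XIII]{shannon1959}. The closest precedent for our method is \citet[Theorem~27, Lemmas~29 and~39]{ppv2010}. For equiprobable messages, they combine Shannon's device with a test between joint and product laws, reduce that test to a single codeword, and evaluate its optimal error. Equations~\eqref{eq:success} and~\eqref{eq:key} can be viewed as a compression of that strategy. They skip the optimal-error function and the reduction, and they allow any prior and loss. \citet[Theorem~3]{vazquez2021} handles unequal lengths without the added coordinate, through a decomposition into spheres, a monotonicity lemma, and Jensen's inequality. \citet{kostina2013} give testing bounds for recovery up to a distortion.

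\paragraph{Likelihood ratios and output perturbation.}
The pointwise comparison in~\eqref{eq:key} is the classical one behind the lemma of \citet{neyman1933}, and~\eqref{eq:shift} is the finite-dimensional Cameron--Martin formula. The calibration formula belongs to \citet{balle2018}. The stability argument for Theorem~\ref{thm:sensitivity} follows \citet{chaudhuri2011} and \citet{mg2026}.

\section{Summary and Future Directions}
\label{sec:summary}

Once all displacements have equal length, the Gaussian Ball-ReRo certificate follows from comparing one lognormal variable with a constant. The same comparison calibrates the noise for Ball-DP. The argument needs an auxiliary observation that gives every candidate's likelihood ratio the same law, and for Gaussian noise one coordinate suffices. It would be useful to have equally explicit constructions for Laplace noise and for subsampled mechanisms.

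\section*{Ethics considerations}
This work uses no personal data and introduces no attack. The certificate applies only to priors supported on the declared ball.

\appendix

\section{Proofs for Ball-DP Calibration}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:sensitivity}}
\label{app:sensitivity}

\begin{proof}
Let $D\sim_r D'$ have minimizers $\theta$ and $\theta'$, so that $\nabla F_D(\theta)=0=\nabla F_{D'}(\theta')$. By strong convexity,
\begin{align*}
\lambda\|\theta'-\theta\|_2^2
&\le\langle\nabla F_D(\theta')-\nabla F_D(\theta),\,\theta'-\theta\rangle\\
&=\langle\nabla F_D(\theta')-\nabla F_{D'}(\theta'),\,\theta'-\theta\rangle
\le\frac{L_zr}{n}\,\|\theta'-\theta\|_2 .
\end{align*}
The last step uses Cauchy--Schwarz and the fact that the two objectives differ in one loss term. Hence $\|\theta'-\theta\|_2\le L_zr/(\lambda n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:calibration}}
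\label{app:calibration}

\begin{proof}
If $\Delta=0$, adjacent datasets give the same release law, so assume $\Delta>0$. The function $\psi$ is continuous, with limit $0$ at $0$ and limit $1$ at $\infty$. Thus $s:=\mathsf{AGM}(\varepsilon,\delta,\Delta)$ lies in $(0,\infty)$, and $a:=\Delta/s$ satisfies $\psi(a)\le\delta$.

Fix $D\sim_r D'$ and a measurable set $S$, and put
\[
v:=\frac{f(D)-f(D')}{\sigma},
\qquad
h(z,x):=\ind{f(D')+\sigma x\in S}.
\]
Since $\sigma\ge s$, we have $\|v\|_2\le a$. The derivation of~\eqref{eq:success} and~\eqref{eq:key} used only $\|v\|_2\le a$ and $0\le h\le1$, so it applies here, with $\E\,h(Z,G+v)=\Pr[M(D)\in S]$ and $\E\,h(Z,G)=\Pr[M(D')\in S]$. The threshold $t=-a/2-\varepsilon/a$ has $c=e^\varepsilon$, and~\eqref{eq:key} becomes
\[
\Pr[M(D)\in S]-e^\varepsilon\Pr[M(D')\in S]\le\psi(a)\le\delta.\qedhere
\]
\end{proof}

\end{document}
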